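# LOCATING AN UNDESIRABLE FACILITY WITH AN ORDER-OPTIMAL NUMBER OF CUTTING PLANES

Claude

*Autonomous unpublished manuscript*

An undesirable facility is to be placed in a compact subset of $\mathbb R^d$, with $d$ fixed. The damage is a nonincreasing quasiconvex function of the squared Euclidean distances to $n$ sites, known through an oracle that returns values and cutting planes. We show that $O(n\varepsilon^{-d/2})$ oracle calls yield a location that is optimal up to a factor $1+\varepsilon$ in the squared distances. The constant depends only on $d$, and the bound is tight in the worst case.

For a fixed region inside the convex hull of the sites, the optimal number of calls is, as $\varepsilon\to0$ and up to factors depending on $d$, equal to $\varepsilon^{-d/2}$ times a hyperbolic volume, whenever that volume is positive.

*Key words.* Facility location, quasiconvex functions, cutting planes, oracle complexity, hyperbolic volume.

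## 1. The model and earlier work

Consider a set $A\subset\mathbb R^d$ of $n\ge2$ population sites, and write $D(x)=(\|x-a\|^2)_{a\in A}$, the norm being Euclidean. A facility at $x$ causes the damage $F(x)=\varphi(D(x))$, and we wish to solve

$$(P)\qquad \inf_{x\in S}F(x).$$

Carrizosa and Plastria (1998) treated $(P)$ by the generalized cutting planes of Barros and Frenk (1995). Each of their iterations requires the global solution of a maxmin problem, which they reduce to a finite enumeration by means of power diagrams. Their method converges, but no bound is given on the number of cuts. Here we determine how many cuts $(P)$ requires, using the same kind of cuts and a different rule for placing them.

Throughout, $C$ denotes a positive constant that depends only on $d$ and may change from line to line. The closed ball of center $x$ and radius $r$ is $B(x,r)$.

**1.1. The feasible region.** Carrizosa and Plastria take for $S$ a compact intersection of finitely many halfspaces and complements of balls. We need only the following.

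**B1.** $S\subset\mathbb R^d$ is nonempty and compact.

The sets $A$ and $S$ are known to the algorithm.

**1.2. The objective function.** Their function $\varphi$ is strictly decreasing and boundedly lower subdifferentiable. We require no strictness, no bound on slopes and no continuity.

**B2.** $\varphi:\mathbb R_+^A\to\mathbb R\cup\{+\infty\}$ is nonincreasing and quasiconvex.

Let $\Lambda$ be the set of probability vectors in $\mathbb R^A$. An *oracle call* at $x\in S$ returns $F(x)$ and some $\lambda\in\Lambda$ such that

$$\varphi(v)\ge F(x)\quad\text{for all }v\in\mathbb R_+^A\text{ with }\langle\lambda,v\rangle<\langle\lambda,D(x)\rangle. \tag{1.1}$$

We call $(x,\lambda)$ a *cut*. Such a $\lambda$ exists by the separation theorem, because $\{v:\varphi(v)<F(x)\}$ is convex, misses $D(x)$, and is stable under the addition of nonnegative vectors. In particular, a nonzero subgradient or lower subgradient $\eta\le0$ of $\varphi$ on $\mathbb R^A_+$ gives $\lambda=-\eta/\|\eta\|_1$.

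A point $x\in S$ is *$\varepsilon$-optimal* if

$$F(x)\le\varphi\Big(\frac{D(y)}{1+\varepsilon}\Big)\quad\text{for all }y\in S. \tag{1.2}$$

Thus no competitor is better than $x$ once its squared distances are reduced by the factor $1+\varepsilon$. This notion is independent of the units of length and of damage.

EXAMPLE 1. Let $F(x)=\sum_a w_a\|x-a\|^{-p_a}$, with $w_a>0$ and $0<p_a\le p$. Then B2 holds without any truncation of the poles, and (1.2) implies $F(x)\le(1+\varepsilon)^{p/2}\inf_SF$. The same is true if the sum is replaced by the maximum, or by any other monotone norm of the individual damages.

EXAMPLE 2. Let $F(x)=\max_a f_a(\|x-a\|^2)$. Then B2 holds for arbitrary nonincreasing $f_a$, including the step functions that describe risk zones.

**1.3. Related results.** The usual practical alternative to cutting planes for $(P)$ is geometric branch and bound; see Hansen, Peeters, and Thisse (1981) and Drezner and Suzuki (2004).

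The exponent $d/2$ is familiar from polyhedral approximation (Dudley 1974). Pirani (2026) obtains $O(\varepsilon^{-d/2})$ cuts for d.c. programs whose approximated component is $C^2$. There the error is absolute, the constant involves a curvature bound and a diameter, and sharpness concerns uniform approximation rather than optimization. Basu and Oertel (2017) minimize convex and quasiconvex functions over general closed sets by querying centerpoints. As they observe, this guarantees no progress on a sphere. The same difficulty arises here, since $D(S)$ lies on a paraboloid when $A$ affinely spans $\mathbb R^d$.

For relative errors, Shenmaier (2021) constructs, for fixed $\varepsilon$ and $d$, a list of $O(n)$ candidates that approximate every point of space with respect to its distances to all sites. When $A$ is a unit grid, such a list must have spacing $O(\varepsilon)$, so evaluating it costs $\Omega(n\varepsilon^{-d})$ calls. Related decompositions underlie approximate Voronoi diagrams (Har-Peled 2001). For one explicit function, the distance to the nearest site, Arya, da Fonseca, and Mount (2017) reach storage $O(n\varepsilon^{-d/2})$.

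We shall prove that $O(n\varepsilon^{-d/2})$ cuts suffice for every unknown $\varphi$ satisfying B2. The bound has no logarithmic factor, and it does not depend on $S$ or on the ratio of the largest to the smallest distance between sites. In the plane it is $O(n/\varepsilon)$.

The results are stated in §2, where $(P)$ is also reduced to a covering problem. That problem is solved first for finitely many candidates within one ball (§3), and then in general (§4). The lower bounds are proved in §5.

## 2. The number of cuts needed for (P)

For $\lambda\in\Lambda$ put $c_\lambda=\sum_a\lambda_aa$ and $\sigma_\lambda=(\sum_a\lambda_a\|a-c_\lambda\|^2)^{1/2}$. Then

$$q_\lambda(y):=\langle\lambda,D(y)\rangle=\|y-c_\lambda\|^2+\sigma_\lambda^2. \tag{2.3}$$

Hence a cut excludes a ball, a fact on which Carrizosa and Plastria also build.

In the lower bounds, an algorithm for given $A,S,\varepsilon$ is called *reliable* if it returns an $\varepsilon$-optimal point with probability at least $2/3$ for every convex, Lipschitz, strictly decreasing $\varphi$ and every oracle for it. It may be randomized. It may even ask for the value and a subgradient of $\varphi$ at arbitrary points of $\mathbb R_+^A$. Its *cost* is its worst-case expected number of calls on these functions.

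THEOREM 3.

(1) *Under B1 and B2, for $0<\varepsilon\le1$, the deterministic algorithm of §4 finds an $\varepsilon$-optimal point with at most $Cn\varepsilon^{-d/2}$ oracle calls, all made at points of $S$.*

(2) *For every $n\ge2^d$ and $0<\varepsilon\le1/(36d)$ there is a set $A$ of $n$ sites, whose convex hull $S$ is a cube, for which every reliable algorithm has cost at least $C^{-1}n\varepsilon^{-d/2}$.*

The instances in part (2) satisfy the assumptions of Carrizosa and Plastria.

The factor $n$ can be refined to a quantity that reflects the given configuration. Define

$$\rho(x)=\min\{\sigma_\lambda:\lambda\in\Lambda,\ c_\lambda=x\},\qquad V(A,S)=\frac1d\int_S\frac{dx}{\rho(x)^d}, \tag{2.4}$$

with $\rho=+\infty$ outside $\operatorname{conv}(A)$. The function $\rho(x)^2+\|x\|^2=\min\{\sum_a\lambda_a\|a\|^2:c_\lambda=x\}$ is polyhedral. Therefore $\rho$ is continuous on $\operatorname{conv}(A)$ and lower semicontinuous on $\mathbb R^d$. Clearly $\rho(x)\ge\operatorname{dist}(x,A)$.

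THEOREM 4. *Fix $A$ and a nonempty compact $S\subset\operatorname{conv}(A)$, and let $\varepsilon\to0$.*

(1) *Under B2, the algorithm of §4 makes at most $(C\,V(A,S)+o(1))\,\varepsilon^{-d/2}$ calls, uniformly in $\varphi$ and its oracle.*

(2) *Every reliable algorithm has cost at least $(C^{-1}V(A,S)-o(1))\,\varepsilon^{-d/2}$.*

To interpret $V$, suppose that $A$ affinely spans $\mathbb R^d$. Let $x$ lie in a Delaunay simplex with circumcenter $o$ and circumradius $R$. We have $q_\lambda(o)\ge R^2$ for all $\lambda$, with equality for the barycentric coordinates of $x$ in that simplex. By (2.3), $\rho(x)^2=R^2-\|x-o\|^2$, so the graph of $\rho$ consists of pieces of the Delaunay hemispheres. Moreover,

$$V(A,S)=\int_S\int_{\rho(x)}^\infty s^{-d-1}\,ds\,dx$$

is the volume above this graph in the upper halfspace model of hyperbolic $(d+1)$-space.

For $S=\operatorname{conv}(A)$, it is the volume of the ideal polyhedron with vertices $A\cup\{\infty\}$. In the plane this equals the sum of $-\int_0^\alpha\log|2\sin u|\,du$ over all angles $\alpha$ of the Delaunay triangles (Milnor 1982, Rivin 1994). The proofs use only (2.4).

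We say that a cut $(x,\lambda)$ *covers $y$ with tolerance $\tau$* if

$$q_\lambda(y)\le(1+\tau)\,q_\lambda(x). \tag{2.5}$$

LEMMA 5. *Suppose that every point of $S$ is covered, with tolerance $\varepsilon'<\varepsilon$, by one of finitely many pairs $(x_k,\lambda_k)\in S\times\Lambda$. Let $x^*$ minimize $F$ among the $x_k$.*

(1) *If B2 holds and the pairs satisfy (1.1), then $x^*$ is $\varepsilon$-optimal.*

(2) *Suppose instead that $\lambda_k=-\eta_k/\|\eta_k\|_1$, where $\eta_k\le0$ is a nonzero lower subgradient of $\varphi$ on $D(S)$ at $D(x_k)$, with $\|\eta_k\|\le M$. Then*

$$F(x^*)\le\inf_SF+\varepsilon M\max_{x\in S}\|D(x)\|.$$

PROOF. Let $y\in S$ be covered by $(x_k,\lambda_k)$.

(1) If $q_{\lambda_k}(x_k)>0$, then (1.1) applies to $v=D(y)/(1+\varepsilon)$ and gives $\varphi(v)\ge F(x_k)\ge F(x^*)$. Otherwise $y=x_k$ by (2.3), and the same inequality follows from monotonicity.

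(2) If $F(y)<F(x^*)$, the definition of a lower subgradient gives

$$F(y)\ge F(x_k)+\langle\eta_k,D(y)-D(x_k)\rangle\ge F(x^*)-\varepsilon\langle-\eta_k,D(x_k)\rangle.$$

The Cauchy–Schwarz inequality completes the proof. □

Our algorithm builds such a cover within the stated number of calls, whatever vectors of $\Lambda$ it receives. By part (2), it therefore also gives an absolute error bound from the lower subgradients used by Carrizosa and Plastria.

## 3. Finitely many candidates within one ball

In this section $0<\tau\le1/4$, and $W$ is a finite subset of $S$ contained in a ball of radius $t$. We are given $\mu\in[t,\infty]$ such that

$$q_\lambda(x)\ge\mu^2\quad\text{whenever }x\in W,\ \lambda\in\Lambda,\ \|x-c_\lambda\|\le t. \tag{3.6}$$

The task is to cover $W$ with tolerance $\tau$. We choose the unit of length so that $t=1$, and put

$$\delta=\min\{1,\mu\sqrt\tau\}\ge\sqrt\tau,\qquad \pi(y;x,c)=\|y-c\|^2-\|x-c\|^2.$$

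The function $\pi$ is affine in $c$, and $q_\lambda(y)-q_\lambda(x)=\pi(y;x,c_\lambda)$.

A *reply* at $x$ is a pair $(c,\beta)$ of one of two kinds:

- *near*: $\|c-x\|\le1$ and $\beta=\delta$;
- *far*: $\|c-x\|=1$ and $\beta=\sqrt\tau$.

Its *ball* is $\{y:\pi(y;x,c)\le\beta^2\}=B(c,R)$, where $R^2=\|x-c\|^2+\beta^2\le2$.

Each cut $(x,\lambda)$ with $x\in W$ yields a reply whose ball it covers with tolerance $\tau$. If $\|c_\lambda-x\|\le1$, take the near reply $(c_\lambda,\delta)$, and note that $\delta^2\le\tau q_\lambda(x)$ by (3.6).

Otherwise put $u=1/\|c_\lambda-x\|<1$, and take the far reply with $c=x+u(c_\lambda-x)$. We have

$$\pi(y;x,c)=u\,\pi(y;x,c_\lambda)+(1-u)\|y-x\|^2.$$

Every $y$ in the ball of this reply therefore satisfies $\pi(y;x,c_\lambda)\le\tau/u\le\tau/u^2\le\tau q_\lambda(x)$.

A reply *strikes* $y$ if $\pi(y;x,c)\le\beta^2/2$. In particular it strikes $x$. The procedure below strikes successively finer nets of the points that remain uncovered.

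ALGORITHM COVER.

**Initialization.** Set $U=W$.

**Iteration $\ell=0,1,\dots$**

1. If $U=\emptyset$, stop.
2. Let $X$ be a maximal subset of $U$ whose points are more than $h_\ell=2^{-\ell}\delta$ apart.
3. While $X\ne\emptyset$:
   - choose $x\in X$ that maximizes the minimum, over all replies at $x$, of the number of points of $X$ struck;
   - call the oracle at $x$ and form the reply;
   - delete from $X$ the points struck, and delete from $U$ the points in the ball of the reply.

Write $U_\ell$ for the set $U$ at the start of iteration $\ell$, and put $\theta_\ell=\min\{1,2^\ell\delta/16\}$. We first show that a point can survive many iterations only if it lies just outside a large ball.

LEMMA 6. *Let $\ell\ge1$ and $y\in U_\ell$. There is a ball $B(c,R)$, disjoint from $U_\ell$, such that*

$$R\ge\theta_\ell\quad\text{and}\quad\|y-c\|\le R+2h_\ell.$$

*Moreover, $2^\ell<12/\tau$.*

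PROOF. Some point $y'$ of the net of iteration $\ell-1$ lies within $2h_\ell$ of $y$. It was struck by a reply $(c,\beta)$, whose ball $B(c,R)$ is disjoint from $U_\ell$. Thus

$$R<\|y-c\|\le\sqrt{R^2-\beta^2/2}+2h_\ell\le R-\frac{\beta^2}{4R}+2h_\ell,$$

and so $R>\beta^2/(8h_\ell)$. For a near reply this gives $R>2^\ell\delta/8$, while a far reply has $R\ge1$. Finally, $R\le\sqrt2$ and $\beta^2\ge\tau$ give $2^{-\ell}\ge h_\ell>\tau/12$. □

Next comes a packing argument, in the spirit of Dudley (1974), that gains a factor when the center of a cut is far from its query point.

LEMMA 7. *Let $I$ be a finite subset of a unit ball. Suppose that for each $x\in I$ there are $c_x\in B(x,1)$ and $b_x\in(0,1]$ such that $\pi(y;x,c_x)\ge b_x^2$ for all $y\in I\setminus\{x\}$. Then*

$$\sum_{x\in I}\max\{\|c_x-x\|,b_x\}\,b_x^{d-1}\le6^d. \tag{3.7}$$

PROOF. Put $R_x=(\|c_x-x\|^2+b_x^2)^{1/2}$ and consider the ellipsoid

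$$E_x=\{z:\|z-x\|+\|z-c_x\|<R_x\}.$$

Its volume is $2^{-d}R_xb_x^{d-1}$ times that of the unit ball. For $z\in E_x$ and $y\in I\setminus\{x\}$,

$$\|z-y\|\ge\|y-c_x\|-\|z-c_x\|\ge R_x-\|z-c_x\|>\|z-x\|.$$

Hence $x$ is the unique point of $I$ nearest to $z$, and the ellipsoids are disjoint. Since $R_x\le\sqrt2$, they all lie in one ball of radius $3$. Comparing volumes gives (3.7). □

LEMMA 8. *Assign an arbitrary reply to each point of a set $I\subset U_\ell$. If none of these replies strikes another point of $I$, then*

$$|I|\le H_\ell:=C_0\big(2^{-\ell}\delta^{-d}+\tau^{-(d-1)/2}\big),$$

*where $C_0\ge1$ depends only on $d$.*

PROOF. Write $\theta=\theta_\ell$, and let $(c,\beta)$ be the reply assigned to $x\in I$. We choose $c_x$ and $b_x$ for Lemma 7.

*Case 1. The reply is far.* Take $c_x=c$ and $b_x=\sqrt{\tau/2}$. The corresponding term of (3.7) is $(\tau/2)^{(d-1)/2}$.

*Case 2. The reply is near, and either $\ell=0$ or $\|c-x\|\ge\theta/2$.* Take $c_x=c$ and $b_x=\delta/\sqrt2$. Since $\theta_0=\delta/16$, the term is in both situations at least $(\theta/2)(\delta/\sqrt2)^{d-1}$.

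*Case 3. The reply is near, $\ell\ge1$, and $\|c-x\|<\theta/2$.* Let $B(c',R')$ be the ball given by Lemma 6 for $x$. Let $p$ be the point of the segment $[x,c']$ at distance $\theta$ from $x$. Every $y\in I$ lies outside $B(c',R')$, so

$$\|y-p\|\ge R'-(\|x-c'\|-\theta)\ge\theta-2h_\ell.$$

It follows that

$$\pi(y;x,p)\ge\max\{0,\theta-2h_\ell\}^2-\theta^2\ge-4\theta h_\ell\ge-\delta^2/4.$$

Take $c_x=(c+p)/2$, so that $\theta/4\le\|c_x-x\|\le1$. As $\pi$ is affine in its last argument, every $y\in I\setminus\{x\}$ satisfies

$$\pi(y;x,c_x)\ge\tfrac12\big(\delta^2/2-\delta^2/4\big)=\delta^2/8.$$

With $b_x=\delta/\sqrt8$, the term is at least $(\theta/4)(\delta/\sqrt8)^{d-1}$.

Lemma 7 now gives $|I|\le C(\theta^{-1}\delta^{1-d}+\tau^{-(d-1)/2})$. The claim follows because $\theta^{-1}\le1+16\cdot2^{-\ell}/\delta$ and $\delta\ge\sqrt\tau$. □

We pass from this bound to a greedy cover through Turán's theorem. This is a known device for directed graphs, which costs a logarithm; see, e.g., Alon et al. (2017). The factor $2^{-\ell}$ in Lemma 8 keeps that logarithm out of the leading term.

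PROPOSITION 9. *Algorithm COVER covers $W$ with tolerance $\tau$. In the original unit of length, its number of calls is at most*

$$C\Big((t/\mu)^d\,\tau^{-d/2}+\tau^{-(d-1)/2}\log^2(1/\tau)\Big). \tag{3.8}$$

PROOF. Points leave $U$ only when they are covered, and the algorithm stops by Lemma 6.

Consider a moment of iteration $\ell$ at which $|X|=k\ge1$. Assign to each $x\in X$ a reply that strikes the fewest points of $X$. Join two distinct points by an edge if the reply of one strikes the other, and let $e$ be the number of edges.

By Turán's theorem this graph has an independent set of size at least $k^2/(k+2e)$. Lemma 8 therefore gives $k+2e\ge k^2/H_\ell$. At least $k+e$ ordered pairs $(x,y)$, including those with $x=y$, are such that the reply at $x$ strikes $y$. Consequently the point chosen by the algorithm strikes at least $\max\{1,k/(2H_\ell)\}$ points, whatever the oracle answers.

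Each call thus lowers the quantity

$$\Phi=\sum_{i=1}^{|X|}\min\{1,2H_\ell/i\}$$

by at least $1$. Initially $|X|\le(3/h_\ell)^d\le3^d2^{(d+1)\ell}H_\ell$, so that $\Phi\le C(\ell+1)H_\ell$. By Lemma 6 the total number of calls is at most

$$C\sum_{0\le\ell<\log_2(12/\tau)}(\ell+1)\big(2^{-\ell}\delta^{-d}+\tau^{-(d-1)/2}\big)\le C\big(\delta^{-d}+\tau^{-(d-1)/2}\log^2(1/\tau)\big).$$

Since $\delta^{-d}\le1+(t/\mu)^d\tau^{-d/2}$, this proves (3.8). □

## 4. General feasible regions

We now divide space according to the distance to $A$. This requires infinitely many scales, but only those comparable to a distance between sites will be expensive.

We use nested nets, a standard tool of proximity searching; see, e.g., Har-Peled and Mendel (2006). For $j\in\mathbb Z$, let $N_j$ be a maximal subset of $A$ whose points are more than $2^j$ apart. Starting with one fixed site for all large $j$ and proceeding downwards, we arrange that $N_{j+1}\subset N_j$. Put $j(a)=\sup\{j:a\in N_j\}$.

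A *node* is a pair $(a,j)$ with $a\in N_j$. Its *region* and its *weight* are

$$Y(a,j)=\{y\in B(a,2^{j+1}):2^{j-1}\le\operatorname{dist}(y,A)\le2^j\},$$

$$\gamma(a,j)=\max_{b\in A\setminus\{a\}}\min\Big\{\frac{\|a-b\|}{2^j},\frac{2^j}{\|a-b\|}\Big\}\in(0,1].$$

Every $y\notin A$ lies in at least one region, because each site is within $2^j$ of $N_j$. It lies in at most $C$ regions, because only two values of $j$ are possible and $N_j$ is $2^j$-separated.

LEMMA 10. *For $0<g\le1$, at most $Cn\log(2/g)$ nodes have weight at least $g$. Consequently,*

$$\sum_{(a,j)}\gamma(a,j)^{d/2}\le Cn. \tag{4.9}$$

PROOF. For such a node, choose $b\in A$ with $g2^j\le\|a-b\|\le2^j/g$. Let $k$ be the integer with $2^{k+1}<\|a-b\|\le2^{k+2}$. Then $|k-j|\le m:=2+\log_2(1/g)$.

If $a\notin N_{k+3}$, then $j\le j(a)\le k+2\le j+m+2$. There are at most $n(m+3)$ nodes of this kind.

If $a\in N_{k+3}$, choose $b'\in N_k$ within $2^k$ of $b$. Then $2^k<\|a-b'\|\le5\cdot2^k$. Hence $b'\notin N_{k+3}$, and $k\le j(b')\le k+2$. There are thus at most $3n$ possible pairs $(b',k)$. Each pair leaves at most $C$ choices of $a\in N_{k+3}\cap B(b',5\cdot2^k)$, and at most $2m+1$ choices of $j$. This proves the first claim.

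Grouping the weights into the intervals $(2^{-i-1},2^{-i}]$ bounds the sum in (4.9) by $Cn\sum_{i\ge0}(i+2)2^{-id/2}\le Cn$. □

In a region of small weight, a cut centered near its query point has a large value of $q_\lambda$.

LEMMA 11. *Let $T=2^j$, $\gamma=\gamma(a,j)$ and $x\in Y(a,j)$. If $\|x-c_\lambda\|\le T/4$, then*

$$q_\lambda(x)\ge\max\Big\{\frac{T^2}4,\frac{T^2}{152\,\gamma}\Big\}. \tag{4.10}$$

PROOF. Put $q=q_\lambda(x)$. First, $q\ge\operatorname{dist}(x,A)^2\ge T^2/4$.

Each $b\in A$ satisfies $\|b-a\|\le\gamma T$ or $\|b-a\|\ge T/\gamma$. In either case,

$$\|b-a\|\le\frac\gamma T\big(T^2+\|b-a\|^2\big).$$

We average this inequality with the weights $\lambda_b$. Since $q_\lambda(a)\le2q+2\|x-a\|^2\le2q+8T^2$ and $\|x-a\|\ge T/2$, we obtain

$$\frac T4\le\|c_\lambda-a\|\le\frac\gamma T(9T^2+2q)\le\frac{38\gamma q}T.\qquad\square$$

Taking $c_\lambda=x$ shows that $\int_{Y(a,j)}\rho^{-d}\le C\gamma(a,j)^{d/2}$. Hence $V(A,S)\le Cn$, in agreement with the linear bound of Benjamini and Eldan (2012) on the volume of hyperbolic convex hulls.

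From now on $\tau=\varepsilon/4$. A node is *active* if its weight is at least $\tau/16$. By Lemma 10 there are at most $Cn\log(1/\tau)$ active nodes.

For a fixed site $a$, a *run* is a maximal set of consecutive integers $j$ for which $(a,j)$ is an inactive node. Each run either reaches up to $j(a)$ or is followed by an active node. So there are at most $Cn\log(1/\tau)$ runs in total.

Let $j^*\le\infty$ be the supremum of a run. Its *representative* is a point of $S\cap B(a,2^{j^*+1})$ farthest from $a$, provided this set is nonempty. Here $B(a,\infty)=\mathbb R^d$.

LEMMA 12. *If $j$ belongs to a run of $a$ and $y\in S\cap Y(a,j)$, then the representative $x$ of that run satisfies $D(y)\le(1+\tau)D(x)$.*

PROOF. Put $g=\tau/16$ and let $b\in A$. We have

$$2^{j-1}\le\|y-a\|\le\|x-a\|\le2^{j^*+1}.$$

Suppose first that $\|a-b\|<g2^j$. Then $\|a-b\|\le2g\|x-a\|$, so

$$\|y-b\|\le(1+2g)\|x-a\|,\qquad\|x-b\|\ge(1-2g)\|x-a\|.$$

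Otherwise, inactivity gives $\|a-b\|>2^j/g\ge g2^{j+1}$. By induction, $\|a-b\|>2^i/g$ for all $i\ge j$ in the run. Thus $j^*$ is finite and $2^{j^*+1}<2g\|a-b\|$, so

$$\|y-b\|\le(1+2g)\|a-b\|,\qquad\|x-b\|\ge(1-2g)\|a-b\|.$$

In both cases $\|y-b\|/\|x-b\|\le(1+2g)/(1-2g)\le1+\tau/3$. Finally, $(1+\tau/3)^2\le1+\tau$. □

We can now state the complete method.

ALGORITHM.

**Initialization.** Set $\tau=\varepsilon/4$ and $\zeta=\tau^{1/(4d)}/4$. Call the oracle at each point of $S\cap A$ and at each representative of a run.

**For each active node $(a,j)$:**

1. Choose finitely many *candidates* in $S\cap Y(a,j)$, so that every point of this set is within $\tau2^j/6$ of one of them.
2. Partition the candidates by a grid of half-open cubes of diameter $t=\zeta2^j$.
3. For each nonempty part $W$, run COVER with $\mu=\mu_W$, where
$$\mu_W^2=\inf\{q_\lambda(x):x\in W,\ \lambda\in\Lambda,\ \|x-c_\lambda\|\le t\}$$
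and $\inf\emptyset=\infty$.

**Output.** Return the best point at which the oracle was called.

Since $t\le2^j/4$, Lemma 11 gives $\mu_W\ge t$, as §3 requires.

PROOF OF THEOREM 3(1). Let $y\in S\cap Y(a,j)$, with $(a,j)$ active, and let $x$ be a candidate of this node within $\tau2^j/6$ of $y$. Since $\|x-b\|\ge2^{j-1}$ for all $b\in A$, we have $\|y-b\|\le(1+\tau/3)\|x-b\|$. Hence $D(y)\le(1+\tau)D(x)$.

Together with Lemma 12, this shows that every $y\in S$ satisfies $D(y)\le(1+\tau)D(x)$ for some $x$ that is a candidate or was queried in the initialization. Each such $x$ is covered with tolerance $\tau$. The same cut covers $y$ with tolerance $(1+\tau)^2-1<\varepsilon$. By Lemma 5 the output is $\varepsilon$-optimal.

To count the calls, put $s_\tau(a,j)=\sum_W(t/\mu_W)^d$ for an active node, and $s_\tau(a,j)=0$ otherwise. An active node has at most $C\zeta^{-d}\le C\tau^{-1/4}$ parts. The initialization takes at most $Cn\log(1/\tau)$ calls. By Proposition 9 and Lemma 10, the total is at most

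$$C\tau^{-d/2}\Big(\sum_{(a,j)}s_\tau(a,j)+n\,\tau^{1/4}\log^3(1/\tau)\Big). \tag{4.11}$$

By (4.10), each part satisfies $(t/\mu_W)^d\le C\zeta^d\gamma(a,j)^{d/2}$. Therefore

$$s_\tau(a,j)\le C\gamma(a,j)^{d/2}. \tag{4.12}$$

As $\tau^{1/4}\log^3(1/\tau)$ is bounded, (4.9) shows that (4.11) is at most $Cn\varepsilon^{-d/2}$. □

PROOF OF THEOREM 4(1). The bound (4.11) does not depend on $\varphi$ or its oracle, and the last term in its parentheses tends to $0$.

Fix a node. Let $f_\tau$ equal $\mu_W^{-d}$ on the cube of each part $W$, and $0$ elsewhere. Then $s_\tau(a,j)=d^{d/2}\int f_\tau$. The functions $f_\tau$ are uniformly bounded, by (4.10), and vanish outside a fixed ball.

If $z$ lies in the cube of $W$, then $z$ is within $t$ of $S\cap Y(a,j)$. Moreover, $q_\lambda(x)\ge\sigma_\lambda^2\ge\rho(c_\lambda)^2$ implies

$$\mu_W\ge\inf\{\rho(c):\|c-z\|\le2t\}.$$

Now $t\to0$, the set $S\cap Y(a,j)$ is closed, and $\rho$ is lower semicontinuous. Hence $\limsup f_\tau$ is at most $\rho^{-d}$ on $S\cap Y(a,j)$ and is $0$ elsewhere. By the reverse Fatou lemma,

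$$\limsup_{\tau\to0}s_\tau(a,j)\le d^{d/2}\int_{S\cap Y(a,j)}\rho^{-d}.$$

The summable bound (4.12) allows us to apply the same lemma to the sum over the nodes. Since each point lies in at most $C$ regions, we obtain $\limsup\sum s_\tau(a,j)\le C\,V(A,S)$. □

Our theorems count oracle calls, and we have not tried to minimize the remaining work. The region $S$ is used only to find the representatives and $O(\varepsilon^{-d})$ candidates per active node. For the regions of Carrizosa and Plastria, these are problems in $d$ variables with quadratic data, and they can be solved before $\varphi$ is known.

Two simplifications are available. For Theorem 3, $\mu_W^2$ may be replaced by the right side of (4.10). Also, the maxmin choice in COVER may be replaced by a uniformly random point of $X$. Indeed, the count in Proposition 9 bounds the average number of points struck under any assignment of replies. So $\Phi$ drops by at least $1$ in expectation, and (3.8) holds for the expected number of calls.

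## 5. Lower bounds

We follow the classical scheme of hiding the optimum in one of many disjoint balls (Nemirovsky and Yudin 1983). The point is to do so with a convex decreasing function of $D(x)$, in balls of radius about $\sqrt\varepsilon\,\rho$. Write $K=\operatorname{conv}(A)$.

LEMMA 13. *Let $S\subset K$ be compact. Let $B_1,\dots,B_J$, $J\ge3$, be disjoint open balls with centers $x_i\in S$ such that*

$$\|x_i-c\|^2>\varepsilon\rho(c)^2\quad\text{for all }c\in K\setminus B_i. \tag{5.13}$$

*Then every reliable algorithm has cost at least $J/15$.*

PROOF. The set $G_0=\{\lambda\in\Lambda:\sigma_\lambda=\rho(c_\lambda)\}$ is compact, and $\lambda\mapsto c_\lambda$ maps it onto $K$. For $i\ge1$, the set $G_i=\{\lambda\in G_0:c_\lambda\notin B_i\}$ is compact and nonempty. For $i=0,\dots,J$ and a number $\xi>0$, define

$$\psi_i(u)=\max_{\lambda\in G_i}\big(\sigma_\lambda^2-\langle\lambda,u\rangle\big),\qquad\varphi_i(u)=\psi_i(u)-\xi\sum_au_a.$$

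Each $\varphi_i$ is convex, Lipschitz and strictly decreasing on $\mathbb R^A$.

Let $i\ge1$. By (2.3), $\sigma_\lambda^2-\langle\lambda,D(x)\rangle=-\|x-c_\lambda\|^2$. Hence $\psi_i(D(x))=0$ for $x\in S\setminus B_i$. On the other hand, (5.13) gives

$$\psi_i\Big(\frac{D(x_i)}{1+\varepsilon}\Big)=\max_{c\in K\setminus B_i}\frac{\varepsilon\rho(c)^2-\|x_i-c\|^2}{1+\varepsilon}<0.$$

Since $D$ is bounded on $S$, we can fix $\xi$ so small that, for each $i\ge1$, all $\varepsilon$-optimal points for $\varphi_i$ lie in $B_i$.

For each $u$, fix a maximizer $\lambda(u)$ in the definition of $\psi_0(u)$. The oracle of $\varphi_0$ returns $\varphi_0(u)$ and the subgradient $-\lambda(u)-\xi(1,\dots,1)$. If $c_{\lambda(u)}\notin B_i$, this answer is also correct for $\varphi_i$, and the oracle of $\varphi_i$ returns it. Otherwise that oracle returns any correct answer. As the balls are disjoint, each query distinguishes at most one $\varphi_i$ from $\varphi_0$.

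Put $m=\lfloor J/3\rfloor$ and fix the random choices of the algorithm. Run it on $\varphi_0$ until it stops or is about to make its $m$th call. Mark the index $i$ if $B_i$ contains the output, or contains $c_{\lambda(u)}$ for a query $u$ made so far. At most $m$ indices are marked. For an unmarked $i$ the run on $\varphi_i$ is the same up to that moment, so it either fails or makes at least $m$ calls.

Averaging over the random choices, we find an $i$ for which this alternative has probability at least $1-m/J\ge2/3$. Failure has probability at most $1/3$. The expected number of calls on $\varphi_i$ is therefore at least $m/3\ge J/15$. □

PROOF OF THEOREM 3(2). Let $k=\lfloor n^{1/d}\rfloor-1$, so that $k\ge\max\{1,n^{1/d}/3\}$. Let $A$ consist of $\{0,\dots,k\}^d$ and enough further points of $S=[0,k]^d$ to make $|A|=n$.

Every $c\in S$ is the mean of a distribution on the vertices of a unit grid cube. Each coordinate of that distribution has variance at most $1/4$, so $\rho(c)^2\le d/4$. Hence open balls of radius $r=\sqrt{d\varepsilon}\le1/6$ satisfy (5.13). Placing their centers at the points of $S\cap2r\mathbb Z^d$ gives

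$$J\ge\Big(\frac k{2r}\Big)^d\ge\max\{3,\ n(36d\varepsilon)^{-d/2}\}$$

disjoint balls, and Lemma 13 applies. □

PROOF OF THEOREM 4(2). We may assume that $V(A,S)>0$. Since $V(A,S)$ is finite, there is $\kappa>0$ such that $S'=\{x\in S:\operatorname{dist}(x,A)\ge\kappa\}$ carries at least half of $\int_S\rho^{-d}$.

The function $\rho$ is uniformly continuous on $K$ and is at least $\kappa$ on $S'$. For all small $\varepsilon$ we therefore have

$$\tfrac12\rho(x)<\rho(c)<2\rho(x)\quad\text{whenever }x\in S',\ c\in K,\ \|x-c\|\le4\sqrt\varepsilon\max_K\rho. \tag{5.14}$$

Put $r(x)=2\sqrt\varepsilon\,\rho(x)$. Take a maximal family of disjoint open balls $B_1,\dots,B_J$ with centers $x_i\in S'$ and radii $r(x_i)$. If $c\in K$ and $\|x_i-c\|^2\le\varepsilon\rho(c)^2$, then (5.14) gives $\|x_i-c\|<r(x_i)$. Thus (5.13) holds.

By maximality, each $x\in S'$ satisfies $\|x-x_i\|<r(x)+r(x_i)$ for some $i$. For this $i$, (5.14) gives $\|x-x_i\|<3r(x_i)$ and $\rho(x)>\rho(x_i)/2$. Consequently,

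$$\frac d2\,V(A,S)\le\int_{S'}\rho^{-d}\le C\sum_{i=1}^J\frac{r(x_i)^d}{\rho(x_i)^d}\le CJ\varepsilon^{d/2}.$$

In particular $J\ge3$ for small $\varepsilon$, and Lemma 13 completes the proof. □

In fixed dimension, then, the worst-case number of cuts for $(P)$ is of order $n\varepsilon^{-d/2}$, whether the damage is convex and Lipschitz or merely quasiconvex. For a fixed region of positive volume within the convex hull of the sites, $V(A,S)$ takes the place of $n$ as $\varepsilon\to0$. We leave open the exact leading constant, and whether the selection rule of Carrizosa and Plastria attains the same order.
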